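\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}
\usepackage{cleveref}

\newcommand{\R}{\mathbb R}
\newcommand{\I}{\mathbb I}
\newcommand{\X}{\mathbb X}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{fact}{Fact}
\newtheorem{example}{Example}

\begin{document}

\title{Universal Representation of Multiset Functions with $(2N-1)D$ Latent Features and Lipschitz Decoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum-decomposable model writes a function on multisets of $N$ vectors in $\R^D$ as $\rho(\sum_x\phi(x))$. \citet{tabaghi} state that latent dimension $2DN$ suffices to represent every continuous function with a continuous encoder $\phi$ and a continuous decoder $\rho$, and $2DN+1$ is known by other methods. We prove that $(2N-1)D$ suffices. The encoder can be a polynomial or a single neural layer, and it gives more than continuity: every target of class $C^N$ has a \emph{Lipschitz} decoder. We then show that the dimension in this stronger theorem is asymptotically optimal. For every fixed $D\ge2$, a smooth encoder with a Lipschitz decoder needs $2DN-O(N^{1-1/D})$ latent features, even for one explicit polynomial target to which the encoder may be tailored. For every fixed $N$, the coefficient $2N-1$ of $D$ cannot be lowered. The upper bound comes from studying multisets that collapse to a point. The main lower bound comes from pairs of multisets that share almost as many moments as they have coordinates.
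\end{abstract}

\section{Introduction}
Point clouds, molecules and neighborhoods in a graph are collections of vectors with no preferred order. Deep Sets \citep{zaheer} processes such a multiset $X$ by encoding each element, adding the results, and decoding the sum:
\[
 f(X)=\rho\circ\Phi(X),\qquad \Phi(X)=\sum_{x\in X}\phi(x)\in\R^M .
\]
The basic question is how large the latent dimension $M$ must be for this model to represent every target $f$ exactly. For multisets of $N$ scalars and continuous $\phi,\rho$, the answer is $N$ \citep{wagstaff19,wagstaff22}. For $N$ vectors in $\R^D$, random encoders work with $M=2DN+1$ \citep{dymgortler,amir}. The main theorem of \citet{tabaghi} states the bound $2DN$. The lower bounds we know of in the literature are $DN$ for a fixed encoder \citep{amir} and $D(N-1)$ for an encoder that may depend on the target \citep{syed}.

These upper bounds promise only a continuous decoder. Such a decoder may amplify small errors in the latent vector without limit, even when the target is a quadratic polynomial. We therefore study the dimension together with the regularity of the decoder.

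\paragraph{Contributions.}
\begin{enumerate}
\item In \Cref{sec:upper} we prove universal representation with latent dimension $(2N-1)D$; see \Cref{thm:main}. One smooth encoder serves all targets. Continuous targets have continuous decoders, and $C^N$ targets have Lipschitz decoders. This improves both the dimension and the conclusion of the main theorem of \citet{tabaghi}.
\item In \Cref{sec:lower} we show that, for each fixed $D\ge2$, smooth encoders with Lipschitz decoders need $2DN-O(N^{1-1/D})$ features; see \Cref{thm:largeN}. Below this threshold, random polynomial and neural encoders are not even injective. The proof constructs asymptotically optimal nonsingular real solutions of the multidimensional Prouhet--Tarry--Escott equations; see \Cref{thm:pairs}.
\item For each fixed $N\ge 2$ and infinitely many $D$, we show that the conclusion of \Cref{thm:main} requires $(2N-1)D-2(N-1)^2$ features; see \Cref{thm:largeD}.
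\end{enumerate}

\paragraph{More on related work.}
\citet{sorting} reach dimension $(2N-1)D$ with embeddings based on sorting, which are not sums over elements. \citet{amir} prove that differentiable sum encoders are never bi-Lipschitz for the matching distance, and \citet{davidson} quantify the loss for smooth activations. \citet{chen} give $C^1$ targets whose power-sum decoders are not Lipschitz. Some smoothness of the target is thus needed for our conclusion.

Our upper bound combines two existing ideas. The first is that a generic projection which avoids the closure of the secant directions is bi-Lipschitz; see \citet{birbrair}. Applied to the power sums, this costs $2DN+1$ features. The second is to examine secants only near a single point, which \citet{bjjm} used to construct $k$-regular maps. For the lower bounds we adapt the specialization method of \citet{hh} for general lines, and the characteristic class method for Grassmannians \citep{hillerstong}.

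\medskip\noindent{\bf Organization.} \Cref{sec:review} recalls the known results. \Cref{sec:warmup} treats the encoder consisting of all power sums, and \Cref{sec:upper} compresses it. \Cref{sec:lower} contains the lower bounds. The proofs are in the Appendix.

\medskip\noindent{\bf Notations.} We write $\X_{\mathbb D,N}$ for the multisets of $N$ elements of $\mathbb D\subseteq\R^D$, with the quotient topology from $\mathbb D^N$, and $\X_{\mathbb D,[N]}$ for the disjoint union of $\X_{\mathbb D,1},\dots,\X_{\mathbb D,N}$. Multiset union is $\uplus$. Dilations and translations act on each element. We put $\I=[-1,1]^D$ and $t_+=\max\{t,0\}$. The norm $\|\cdot\|$ is the maximum norm, and \emph{smooth} means $C^\infty$. The space of polynomials on $\R^D$ of degree at most $s$ is $\Pi_s$. With multi-indices $a$, we let
\[
 p_s(x)=(x^a)_{1\le|a|\le s}\in\R^{L_s},\qquad L_s=\binom{s+D}{D}-1,\qquad P_s(X)=\sum_{x\in X}p_s(x).
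\]
The \emph{Taylor matrix of order $s$} of a smooth map $\phi$ into $\R^M$ is the matrix $A\in\R^{M\times L_s}$ with $\phi(x)=\phi(0)+Ap_s(x)+O(\|x\|^{s+1})$.

\section{Review of Sum-decomposable Models for Multiset Functions on Vectors}\label{sec:review}

\begin{definition}
A \emph{sum-decomposition} of $f:\X_{\mathbb D,N}\to\R$ with latent dimension $M$ consists of an encoder $\phi:\mathbb D\to\R^M$ and a decoder $\rho:\R^M\to\R$ such that $f=\rho\circ\Phi$, where $\Phi(X)=\sum_{x\in X}\phi(x)$. We say that $f$ is \emph{of class $C^k$} if it is the restriction of a permutation-invariant $C^k$ function on $(\R^D)^N$.
\end{definition}

Decoders are always defined on all of $\R^M$. Vector-valued targets can be treated one coordinate at a time. The classical encoder is $p_N$.

\begin{theorem}[\citealt{weyl}]\label{thm:weyl}
Every permutation-invariant polynomial on $(\R^D)^N$ is a polynomial in the entries of $P_N$. In particular, $P_N$ is injective on $\X_{\R^D,N}$.
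\end{theorem}

Apply this to a basis of the invariant polynomials of degree at most $k$. If $q$ is such a polynomial and its coefficients are at most $B$ in absolute value, we obtain
\begin{equation}\label{eq:poly}
 \forall X,Y\in\X_{\I,N}:\quad |q(X)-q(Y)|\le C(N,D,k)\,B\,\|P_N(X)-P_N(Y)\| .
\end{equation}
The dimension $L_N$ of this encoder grows like $N^D$. Injectivity alone needs far less.

\begin{theorem}[\citealt{amir}]
Let $\sigma:\R\to\R$ be analytic and not a polynomial, and let $M=2DN+1$. For almost all $W\in\R^{M\times D}$ and $b\in\R^M$, the encoder $\phi(x)=\sigma(Wx+b)$ makes $\Phi$ injective on $\X_{\R^D,[N]}$.
\end{theorem}

On a compact domain, a continuous injective $\Phi$ is a homeomorphism onto its image. For continuous $f$, the Tietze theorem then extends $f\circ\Phi^{-1}$ to a continuous decoder.

\paragraph{Relation to the results of \citet{tabaghi}.}
Their encoder takes coordinatewise complex power sums after attaching a scalar identifier to each element. It has $2DN$ real features and is injective on identifiable multisets. Their Theorem 6 (in the arXiv version) extends the representation to all multisets by density. For $D\ge3$ and $N\ge4$, however, that encoder has collisions, so the extension fails; see \Cref{app:discussion}. \Cref{thm:main} does not use their theorem, and it shows that the dimension they state is indeed attainable.

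\section{Warmup: Lipschitz Decoders for the Power-sum Encoder}\label{sec:warmup}
We first extend \eqref{eq:poly} from polynomials to $C^N$ targets. Let $\|f\|_N$ be the largest absolute value on $\I^N$ of a partial derivative of $f$ of order between $0$ and $N$.

\begin{theorem}\label{thm:warmup}
There is $C=C(N,D)$ such that every permutation-invariant $C^N$ function $f$ on $(\R^D)^N$ satisfies
\[
 \forall X,Y\in\X_{\I,N}:\quad |f(X)-f(Y)|\le C\,\|f\|_N\,\|P_N(X)-P_N(Y)\| .
\]
\end{theorem}

Estimates of this kind belong to the theory of differentiable invariants \citep{schwarz,rumberger}, and we use this one as a tool. \Cref{app:warmup} gives a short direct proof, which rescales the points, splits them at a gap, and applies induction to the two sides.

\section{Sum-decomposable Models with Latent Dimension $(2N-1)D$}\label{sec:upper}
We want a small encoder that still controls $\|P_N(X)-P_N(Y)\|$. An encoder can begin by shrinking its input, so only multisets near the origin matter.

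\begin{definition}
The set $\Sigma\subset\R^{L_N}$ of \emph{limiting directions} consists of all limits of
\[
 \frac{P_N(X_k)-P_N(Y_k)}{\|P_N(X_k)-P_N(Y_k)\|},
\]
where $X_k\ne Y_k$ belong to $\X_{\R^D,N}$ and all their elements tend to $0$.
\end{definition}

\begin{proposition}\label{prop:sigma}
The set $\Sigma$ is compact and semialgebraic, and $\dim\Sigma\le(2N-1)D-1$.
\end{proposition}

A pair of multisets has $2DN$ parameters. Passing to the limit removes one, and translation invariance removes $D$ more.

\subsection{Towards a Lipschitz Decoder}

\begin{proposition}\label{prop:local}
Let $\psi:\R^D\to\R^M$ be smooth, with Taylor matrix $A$ of order $N$. Suppose that $Au\ne0$ for all $u\in\Sigma$. For every sufficiently small $r>0$ there is $c>0$ such that the encoder $\phi(x)=\psi(rx)$ satisfies
\begin{equation}\label{eq:stable}
 \forall X,Y\in\X_{\I,N}:\quad \|\Phi(X)-\Phi(Y)\|\ge c\,\|P_N(X)-P_N(Y)\| .
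\end{equation}
\end{proposition}

By \Cref{prop:sigma}, a matrix with $(2N-1)D$ random rows has the required property. We allow two kinds of randomness.

\begin{definition}\label{def:random}
A \emph{random feature map} $\psi:\R^D\to\R^M$ is either $\psi(x)=Ap_N(x)$, or $\psi(x)=\sigma(Wx+b)$ with a fixed analytic nonpolynomial $\sigma$ applied entrywise. The entries of $A$, $W$ and $b$ are independent standard Gaussians.
\end{definition}

The following is our main result.

\begin{theorem}\label{thm:main}
Let $\mathbb D\subset\R^D$ be compact, and let $\psi$ be a random feature map with
\[
 M=(2N-1)D .
\]
Almost surely, for every sufficiently small $r>0$, the encoder $\phi(x)=\psi(rx)$ has the following properties.
\begin{enumerate}
\item Every continuous $f:\X_{\mathbb D,N}\to\R$ equals $\rho\circ\Phi$ for a continuous $\rho:\R^M\to\R$.
\item If $f$ is of class $C^N$, then $\rho$ can be chosen Lipschitz on $\R^M$.
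\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:sizes}
After a constant vector is subtracted from $\phi$, \Cref{thm:main} holds on $\X_{\mathbb D,[N]}$, with the regularity of $f$ required separately for each size.
\end{corollary}

For smooth encoders, the second assertion of \Cref{thm:main} leaves little room. One derivative fewer on the target is not enough, and $C^1$ decoders permit no compression at all.

\begin{proposition}\label{prop:regularity}
Let $N\ge2$ and let $\phi:\I\to\R^M$ be smooth.
\begin{enumerate}
\item The $C^{N-1}$ target $f(X)=\sum_{x\in X}(x_1)_+^{N-1/2}$ on $\X_{\I,N}$ has no Lipschitz decoder.
\item If every polynomial target on $\X_{\I,N}$ has a $C^1$ decoder, then $M\ge\binom{N+D}{D}-1$.
\end{enumerate}
\end{proposition}

The results of this section are proved in \Cref{app:main,app:regularity}.

\section{Lower Bounds on the Latent Dimension}\label{sec:lower}

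\subsection{Many Elements in a Fixed Dimension}
Consider the polynomial target $f_\star(X)=\|P_N(X)\|_2^2$ on $\X_{\I,N}$.

\begin{theorem}\label{thm:largeN}
For each $D\ge2$ there is $C_D$ such that the following hold whenever
\[
 M\le 2DN-C_DN^{1-1/D}.
\]
\begin{enumerate}
\item The target $f_\star$ has no sum-decomposition of latent dimension $M$ with a smooth encoder and a Lipschitz decoder.
\item For a random feature map $\psi$ into $\R^M$, almost surely no encoder $\psi(r\,\cdot)$ with $r>0$ makes $\Phi$ injective on $\X_{\I,N}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The first assertion does not follow from injectivity. For $D=2$, the complex power sums of degrees $1,\dots,N$ give continuous decoders with only $2N$ real features. By \Cref{thm:main,thm:largeN}, Lipschitz decoders for smooth targets raise the optimal dimension of a smooth encoder to $4N-O(\sqrt N)$. The assumption $D\ge2$ is necessary, since $N$ features suffice for $D=1$ by \Cref{thm:warmup}.
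\end{remark}

The proof rests on the following objects.

\begin{definition}
A pair $(X,Y)$ of multisets in $\X_{\R^D,n}$ is a \emph{regular pair} of degree $s$ and size $n$ if $P_s(X)=P_s(Y)$, and if every $q\in\Pi_s$ whose gradient vanishes at all elements of $X\uplus Y$ is constant.
\end{definition}

The second condition says that the map $(X,Y)\mapsto P_s(X)-P_s(Y)$ from $\R^{2Dn}$ to $\R^{L_s}$ has surjective differential at the pair. Hence $n\ge L_s/(2D)$. We show that this count of parameters is asymptotically attained.

\begin{theorem}\label{thm:pairs}
For each $D\ge2$ there is $K_D$ such that, for every $s\ge1$, there is a regular pair of degree $s$ and size at most
\[
 \frac{s^D}{2D\cdot D!}+K_Ds^{D-1}.
\]
\end{theorem}

For $D\ge3$ we place Chebyshev nodes with alternating signs on many lines. The nodes on each line annihilate $\Pi_s$, provided the two endpoints carry half weights. We put all endpoints in two hyperplanes, where they can be replaced cheaply by points of weight $\pm1$. Regularity then comes from the next statement. A polynomial is \emph{singular} on a set if it vanishes there together with its gradient.

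\begin{proposition}\label{prop:lines}
Let $D\ge3$. For all integers $s\ge1$ and $a,b\ge0$, there are $a+b$ lines in $\R^D$ such that the polynomials in $\Pi_s$ that are singular on the first $a$ lines and vanish on the other $b$ form a space of dimension at most
\[
 \Big(\frac{s^D}{D!}-s(Da+b)\Big)_++O_D(s^{D-1}).
\]
\end{proposition}

For $D=2$ we use a Chebyshev grid instead. The proofs are in \Cref{app:largeN,app:pairs,app:lines}.

\subsection{A Fixed Number of Elements in High Dimension}

\begin{theorem}\label{thm:largeD}
Let $N\ge2$ and $D=2^k+N-1$, where $2^k\ge N-1$. Suppose that a smooth encoder $\phi:\I\to\R^M$ admits a Lipschitz decoder for each entry of $P_2$ on $\X_{\I,N}$. Then
\[
 M\ge(2N-1)D-2(N-1)^2 .
\]
\end{theorem}

For these $D$, \Cref{thm:main} is optimal up to an additive term that depends only on $N$. The proof is in \Cref{app:largeD}.

\section{Conclusion}
Sum pooling represents all continuous functions of $N$ vectors in a compact subset of $\R^D$ with $(2N-1)D$ latent features, and the same smooth encoder gives Lipschitz decoders for all $C^N$ targets. For this statement, the coefficient $2D$ of $N$ is optimal for every $D\ge2$, and the coefficient $2N-1$ of $D$ is optimal for every $N$. Two questions remain. Our proof does not quantify the scale $r$ or the Lipschitz constants. We also do not determine the smallest dimension for $D\ge3$ when the encoder and decoder need only be continuous.

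\appendix

\section{Proof of \Cref{thm:warmup}}\label{app:warmup}
We use induction on $N$. The case $N=1$ is the mean value theorem. Let $N\ge2$, $\|f\|_N\le1$, $X\ne Y$ and $\varepsilon=\|P_N(X)-P_N(Y)\|$. All constants depend only on $N$ and $D$.

\medskip\noindent{\bf Case 1: $X\uplus Y$ has diameter $2$.} Some coordinate, say the first, takes both values $\pm1$ on these $2N$ points. Two consecutive values of this coordinate differ by more than $1/N$. Split at this gap, writing $X=X_1\uplus X_2$ and $Y=Y_1\uplus Y_2$. Let $G_i\neq\emptyset$ be the set of first coordinates of $X_i\uplus Y_i$. The polynomial
\[
 E(x)=1-\prod_{u\in G_1}\Big(1-\prod_{v\in G_2}\frac{x_1-v}{u-v}\Big)
\]
equals $1$ on $X_1\uplus Y_1$ and $0$ on $X_2\uplus Y_2$. Its degree and coefficients are bounded in terms of $N$. Applying \eqref{eq:poly} to $\sum_xE(x)x^a$ and $\sum_x(1-E(x))x^a$ gives
\begin{equation}\label{eq:split}
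 \Big|\sum_{x\in X_i}x^a-\sum_{y\in Y_i}y^a\Big|\le C_1\varepsilon\qquad(i=1,2,\ \ 0\le|a|\le N).
\end{equation}
If $C_1\varepsilon\ge1$, then $|f(X)-f(Y)|\le2\le2C_1\varepsilon$. Otherwise, the case $a=0$ shows that $|X_i|=|Y_i|$, and these sizes lie between $1$ and $N-1$. We have
\[
 |f(X)-f(Y)|\le|f(X_1\uplus X_2)-f(Y_1\uplus X_2)|+|f(Y_1\uplus X_2)-f(Y_1\uplus Y_2)| .
\]
The induction hypothesis for $f(\cdot\uplus X_2)$ and $f(Y_1\uplus\cdot)$, together with \eqref{eq:split}, bounds both terms by $C\varepsilon$.

\medskip\noindent{\bf Case 2: $X\uplus Y$ has diameter $2r$ with $0<r<1$.} Choose a cube $c+r\I\subseteq\I$ that contains all the points. Let $q$ be the Taylor polynomial of $f$ of degree $N-1$ at $(c,\dots,c)$. It is invariant and has bounded coefficients, so $|q(X)-q(Y)|\le C\varepsilon$ by \eqref{eq:poly}. By Taylor's theorem, $g(Z)=r^{-N}(f-q)(c+rZ)$ satisfies $\|g\|_N\le C$.

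Put $X'=(X-c)/r$ and $Y'=(Y-c)/r$. Their union has diameter $2$, and the binomial theorem gives $\|P_N(X')-P_N(Y')\|\le Cr^{-N}\varepsilon$. By Case 1,
\[
 |(f-q)(X)-(f-q)(Y)|=r^N|g(X')-g(Y')|\le C\varepsilon .
\]
Adding the two estimates completes the induction. \qed

\section{Proof of \Cref{thm:main}}\label{app:main}

\begin{fact}[{\citealp[Sections 2.8--2.9]{bcr}}]
Let $S$ be a nonempty semialgebraic set. Its closure is semialgebraic, and $\dim(\overline S\setminus S)<\dim S$. Injective semialgebraic maps preserve dimension. Moreover, $S$ is a finite union of connected semialgebraic analytic submanifolds.
\end{fact}

The next lemma is the usual dimension argument for generic measurements, as in \citet{dymgortler}.

\begin{lemma}\label{lem:rows}
Let $S\subset\R^L\setminus\{0\}$ be semialgebraic with $\dim S<M$. Let $\ell_1,\dots,\ell_M$ be independent random vectors such that $\Pr(\ell_m^\top u=0)=0$ for each $m$ and each $u\ne0$. Almost surely, no point of $S$ is orthogonal to all of them.
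\end{lemma}
\begin{proof}
Write $S$ as a finite union of connected analytic submanifolds, and pick a point in each. Almost surely $\ell_1$ is orthogonal to none of these points. It then cuts out a proper analytic subset of each submanifold. So $S\cap\ell_1^\perp$ is semialgebraic of smaller dimension, and it is empty if $\dim S=0$. Condition on $\ell_1$ and repeat.
\end{proof}

Let $A$ be the Taylor matrix of order $N$ of $\psi$. Its rows satisfy the hypothesis of \Cref{lem:rows}. This is clear for the polynomial map. For the neural map, the inner product of a row with $u\ne0$ is
\[
 \sum_{1\le|a|\le N}u_a\,\sigma^{(|a|)}(b)\,\frac{w^a}{a!},
\]
where $w\in\R^D$ and $b\in\R$ are the parameters of that row. Each derivative of $\sigma$ is analytic and not identically zero. For almost every $b$ the sum is therefore a nonzero polynomial in $w$, so it is almost surely nonzero.

By \Cref{prop:sigma} and \Cref{lem:rows}, almost surely $Au\ne0$ for all $u\in\Sigma$. A dilation of $\mathbb D$ can be absorbed into $r$, so we may assume that $\mathbb D\subset(-1,1)^D$. \Cref{prop:local} now gives \eqref{eq:stable}. By \Cref{thm:weyl}, $\Phi$ is injective, and the first assertion follows as in \Cref{sec:review}. If $f$ is of class $C^N$, then \Cref{thm:warmup} and \eqref{eq:stable} give
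\[
 |f(X)-f(Y)|\le\Lambda\|\Phi(X)-\Phi(Y)\|,\qquad \Lambda=C\|f\|_N/c .
\]
Hence $\rho(z)=\min_{X\in\X_{\mathbb D,N}}\big(f(X)+\Lambda\|z-\Phi(X)\|\big)$ is a $\Lambda$-Lipschitz decoder. \qed

\subsection{Proof of \Cref{prop:sigma}}
Regard $(X,Y)$ as a point of $\R^{2DN}$. Let $\Gamma$ be the graph of the map
\[
 (X,Y)\longmapsto\frac{P_N(X)-P_N(Y)}{\|P_N(X)-P_N(Y)\|}
\]
on the open set where the denominator is nonzero. Then $\Gamma$ is semialgebraic of dimension $2DN$. The set $\Sigma$ is the fiber of $\overline\Gamma$ over the origin, so it is compact and semialgebraic.

Expanding $(x+c)^a$ and using $|X|=|Y|$, we find
\[
 P_N(X+c)-P_N(Y+c)=T_c\big(P_N(X)-P_N(Y)\big).
\]
Here $T_c$ is polynomial in $c\in\R^D$ and triangular with unit diagonal. Translating the sequences that define $\Sigma$ shows that
\[
 (c,u)\longmapsto\big((c,\dots,c),\,T_cu/\|T_cu\|\big)
\]
maps $\R^D\times\Sigma$ into $\overline\Gamma\setminus\Gamma$. This map is semialgebraic and injective. Therefore $D+\dim\Sigma\le2DN-1$. \qed

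\subsection{Proof of \Cref{prop:local}}
Put $\gamma=\frac12\min_{u\in\Sigma}\|Au\|>0$. For all sufficiently small $r\le1$ and all $X,Y\in\X_{\I,N}$,
\[
 \|A(P_N(rX)-P_N(rY))\|\ge\gamma\|P_N(rX)-P_N(rY)\|\ge\gamma r^N\|P_N(X)-P_N(Y)\| .
\]
Indeed, counterexamples to the first inequality with $r\to0$ would yield some $u\in\Sigma$ with $\|Au\|\le\gamma$.

Let $R=\psi-\psi(0)-Ap_N$. On $\I$, all derivatives of $x\mapsto R(rx)$ of order at most $N$ are $O(r^{N+1})$. Applying \Cref{thm:warmup} to each coordinate of $X\mapsto\sum_{x\in X}R(rx)$, we obtain
\[
 \|\Phi(X)-\Phi(Y)\|\ge(\gamma r^N-C'r^{N+1})\|P_N(X)-P_N(Y)\|,
\]
with $C'$ independent of $r$. The factor is positive for small $r$. \qed

\subsection{Proof of \Cref{cor:sizes}}
We use the padding of \citet{wagstaff19}. Choose $x_\circ\in\I\setminus\mathbb D$ and put $\phi'=\phi-\phi(x_\circ)$. Let $X^\circ$ be $X$ padded to size $N$ with copies of $x_\circ$. Then $\Phi'(X)=\Phi(X^\circ)-N\phi(x_\circ)$. So $\Phi'$ is injective on the compact space $\X_{\mathbb D,[N]}$, which gives continuous decoders.

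If $|X|=|Y|=n$, then \eqref{eq:stable} gives $\|\Phi'(X)-\Phi'(Y)\|\ge c\|P_n(X)-P_n(Y)\|$. For a $C^N$ target, \Cref{thm:warmup} shows that $f\circ\Phi'^{-1}$ is Lipschitz on each set $\Phi'(\X_{\mathbb D,n})$. These sets are compact and disjoint. The function is therefore Lipschitz on their union, and it extends as before. \qed

\section{Proof of \Cref{prop:regularity}}\label{app:regularity}
Like \citet{davidson}, we test the encoder on scalars with matching moments. For $1\le k\le N$, let $X_k$ and $Y_k$ be the roots of $T_k-\frac12$ and $T_k+\frac12$, where $T_k$ is the Chebyshev polynomial. These are $2k$ distinct real numbers. By Newton's identities, the power sums of $X_k$ and $Y_k$ agree in degrees below $k$ and differ by some $c_k\ne0$ in degree $k$.

For the first assertion, translate $X_N$ and $Y_N$ so that exactly one of their $2N$ elements is positive. Place them on the first axis and dilate by $t\to0^+$. The values of $\Phi$ differ by $O(t^N)$. The values of $f$ differ by a fixed nonzero multiple of $t^{N-1/2}$.

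For the second assertion, write $P_N=R\circ\Phi$ with $R$ of class $C^1$. Let $J$ be the differential of $R$ at $N\phi(0)$, and let $A$ be the Taylor matrix of order $N$ of $\phi$. For $v\in\R^D$, multiply $X_k$ and $Y_k$ by $tv$ and pad them with zeros to size $N$. Let $u\in\R^{L_N}$ have entries $v^a$ for $|a|=k$ and zeros elsewhere. The differences of $P_N$ and of $\Phi$ are $c_kt^ku+O(t^{k+1})$ and $c_kt^kAu+O(t^{k+1})$. Since $R$ is $C^1$, letting $t\to0$ gives $u=JAu$. These vectors $u$ span $\R^{L_N}$, so $A$ has rank $L_N$. \qed

\section{Proof of \Cref{thm:largeN}}\label{app:largeN}
By enlarging $C_D$, we may assume that $N$ is large. Let $s$ be the largest integer with
\[
 \frac{s^D}{2D\cdot D!}+K_Ds^{D-1}\le N-1 .
\]
Then $s=O_D(N^{1/D})$, and maximality gives $L_s\ge s^D/D!\ge2DN-O_D(N^{1-1/D})$. So we may assume that $s\le N$ and $L_s>\max\{M,DN\}$. Adding the same point to both multisets preserves regularity. By \Cref{thm:pairs}, there are regular pairs of degree $s$ of sizes $N-1$ and $N$.

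\medskip\noindent{\bf First assertion.} Suppose that $f_\star=\rho\circ\Phi$, with $\phi$ smooth and $\rho$ Lipschitz. As in \citet{syed}, we reserve one element as a probe. For $X,Y\in\X_{\I,N-1}$ and $w\in\I$,
\[
 f_\star(X\uplus\{w\})-f_\star(Y\uplus\{w\})=\|P_N(X)\|_2^2-\|P_N(Y)\|_2^2+2\,p_N(w)^\top\big(P_N(X)-P_N(Y)\big).
\]
The left side is $O(\|\Phi(X)-\Phi(Y)\|)$ uniformly in $w$, because $\phi(w)$ cancels in the difference of the latent vectors. The coefficients of a polynomial in $\Pi_N$ are bounded by a constant times its maximum on $\I$. Hence
\begin{equation}\label{eq:probe}
 \forall X,Y\in\X_{\I,N-1}:\quad\|P_s(X)-P_s(Y)\|\le C\|\Phi(X)-\Phi(Y)\| .
\end{equation}
By the submersion theorem, there is $\eta>0$ such that $P_s(X)-P_s(Y)$ takes every value of norm at most $\eta$ on a bounded neighborhood of the regular pair of size $N-1$. Let $A$ be the Taylor matrix of order $s$ of $\phi$. Since $M<L_s$, there is $u\in\ker A$ with $\|u\|=\eta$. For $0<t\le1$, choose $(X_t,Y_t)$ in that neighborhood with $P_s(X_t)-P_s(Y_t)=(t^{s-|a|}u_a)_a$. For small $t$, the multisets $tX_t$ and $tY_t$ lie in $\I$, and
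\[
 P_s(tX_t)-P_s(tY_t)=t^su,\qquad \Phi(tX_t)-\Phi(tY_t)=t^sAu+O(t^{s+1})=O(t^{s+1}).
\]
This contradicts \eqref{eq:probe}.

\medskip\noindent{\bf Second assertion.} By \Cref{app:main}, each row of the Taylor matrix of order $s$ of $\psi$ lies in any given hyperplane with probability zero. Since $M<L_s$, the matrix almost surely has rank $M$. The same then holds for $\phi=\psi(r\,\cdot)$ for every $r>0$.

Order the columns by degree, and bring the matrix to row echelon form by an invertible linear change of the latent coordinates. The lowest-degree homogeneous parts $q_m$ of the functions $\phi_m-\phi_m(0)$ are now linearly independent, with degrees $k_m\le s$. As $t\to0^+$, the maps
\[
 G_t(X,Y)=\Big(t^{-k_m}\big(\Phi_m(tX)-\Phi_m(tY)\big)\Big)_{m\le M}
\]
converge locally uniformly to $G(X,Y)=\big(\sum_{x\in X}q_m(x)-\sum_{y\in Y}q_m(y)\big)_{m\le M}$.

The regular pair $(X_0,Y_0)$ of size $N$ is a zero of $G$ at which $G$ is a submersion. Also $X_0\ne Y_0$, since otherwise regularity would give $L_s\le DN$. Thus $G$ has a continuous right inverse $S$ on a small closed ball around $0$, whose values are pairs of distinct multisets. For small $t$, the map $G_t\circ S$ is uniformly close to the identity, so it has a zero by Brouwer's theorem. Dilating the corresponding pair by $t$ gives a collision in $\X_{\I,N}$. \qed

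\section{Proof of \Cref{thm:pairs}}\label{app:pairs}
We first show how to remove fractional weights and a small defect in rank.

\begin{lemma}\label{lem:complete}
Let $\mu=\mu_0+\mu_1+\dots+\mu_j$ be a finitely supported signed measure on $\R^D$ that annihilates $\Pi_s$. Assume that:
\begin{enumerate}
\item $\mu_0=\sum_{i=1}^m\pm\delta_{z_i}$;
\item each of $\mu_1,\dots,\mu_j$ has total mass zero and is supported in an affine hyperplane;
\item the space $\{q\in\Pi_s:\nabla q(z_i)=0\text{ for all }i\}$ has dimension at most $h$.
\end{enumerate}
Then there is a regular pair of degree $s$ and size at most $m/2+j\binom{s+D-1}{D-1}+h$.
\end{lemma}
\begin{proof}
If a space of polynomials contains a nonconstant one, then requiring the gradient to vanish at a suitable point lowers its dimension. Repeating this in $\R^{D-1}$ gives a multiset $Z$ of at most $\binom{s+D-1}{D-1}$ points such that $(Z,Z)$ is regular of degree $s$ there. The moment differences of pairs of size $|Z|$ therefore cover a neighborhood of zero. Dilation by $t$ multiplies the moment indexed by $a$ by $t^{|a|}$, so these differences take \emph{every} value.

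Consequently, each of $\mu_1,\dots,\mu_j$ can be replaced by a difference of two multisets of size $|Z|$ in its hyperplane, without changing its action on $\Pi_s$. The measure $\mu_0$ has mass zero, so it has $m/2$ terms of each sign. Collect all positive terms in $X$ and all negative terms in $Y$. Then $P_s(X)=P_s(Y)$. By the first sentence of the proof, adding at most $h$ common points makes the pair regular.
\end{proof}

For $k\ge1$, put $t_i=\cos(i\pi/k)$ and
\[
 \nu_k=\tfrac12\delta_{1}+\sum_{i=1}^{k-1}(-1)^i\delta_{t_i}+\tfrac12(-1)^k\delta_{-1}.
\]
This classical measure annihilates all polynomials of degree below $k$. Indeed, for the Chebyshev polynomial $T_b$ with $0\le b<k$,
\[
 \int T_b\,d\nu_k=\tfrac12\sum_{i=0}^{2k-1}(-1)^i\cos(bi\pi/k)=0 .
\]

\medskip\noindent{\bf Case 1: $D\ge3$.} Let $a$ be the least even integer with $Da\ge s^{D-1}/D!$. Take $a$ lines as in \Cref{prop:lines}, with $b=0$. A small perturbation cannot increase the dimension of the space in that proposition, so we may assume that each line is parametrized by $x_1$. On the $i$-th line, put the measure $(-1)^i\nu_{s+1}$ in this parameter. The sum $\mu$ of these measures annihilates $\Pi_s$.

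The interior nodes form $\mu_0$, with $m=as$. The endpoints form two measures, in the hyperplanes $x_1=\pm1$. Each has mass zero because $a$ is even.

Suppose that the gradient of $q\in\Pi_s$ vanishes at all interior nodes. Its entries have degree at most $s-1$, and each line contains $s$ such nodes. So $\nabla q$ vanishes on every line, and $q$ is constant on each. Imposing $a$ further linear conditions makes $q$ singular on all the lines. By \Cref{prop:lines}, we may take $h=a+O_D(s^{D-1})$. \Cref{lem:complete} gives a regular pair of size
\[
 \frac{as}{2}+O_D(s^{D-1})=\frac{s^D}{2D\cdot D!}+O_D(s^{D-1}).
\]

\medskip\noindent{\bf Case 2: $D=2$.} We use a checkerboard on the Chebyshev grid, a configuration familiar from cubature \citep{morrow}. Let $k$ be the least odd integer above $s/2$, and let $\mu=\nu_k\otimes\nu_k$. Every monomial in $\Pi_s$ has an exponent below $k$, so $\mu$ annihilates $\Pi_s$. The $m=(k-1)^2$ interior nodes form $\mu_0$. The rest of $\mu$ consists of the top and bottom rows, and of the left and right columns without their corners. Each of these four parts has mass zero, since $k$ is odd.

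To bound $h$, impose the $8k$ additional conditions that $\nabla q$ vanish at the boundary nodes. Then
\[
 q(\cos\theta_1,\cos\theta_2)=\sum_{\omega\in\mathbb Z^2,\ \|\omega\|_1\le s}c_\omega e^{\mathrm i\,\omega^\top\theta}
\]
has zero gradient on $(\pi/k)\mathbb Z^2$. By discrete Fourier inversion, $\sum c_\omega\omega=0$ over each residue class modulo $2k\mathbb Z^2$.

Consider a class whose two coordinates are nonzero modulo $2k$. In $(-2k,2k)^2$ it has exactly one element in each open quadrant. The $\ell_1$ norms of the elements in opposite quadrants add up to $4k$. Since $s<2k$, at most two elements of the class occur in the expansion. If two occur, they lie in adjacent open quadrants and are linearly independent. Hence $c_\omega=0$ whenever $\omega_1\omega_2\ne0$, which leaves a space of dimension at most $4s+1$.

We may thus take $h=8k+4s+1$. \Cref{lem:complete} gives a regular pair of size $s^2/8+O(s)$, as required. \qed

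\section{Proof of \Cref{prop:lines}}\label{app:lines}
We call a point or a line \emph{double} if polynomials are required to be singular on it, and \emph{simple} if they are only required to vanish on it. These conditions are linear, with coefficients that are polynomials in the parameters of the points and lines. The dimension of the solution space therefore attains its minimum outside the zero set of some nonzero polynomial in the parameters. We call such parameters \emph{general}. Finitely many requirements of generality can be met at once. Implicit constants depend only on $D$.

Points are handled by an argument with leading exponents, in the spirit of \citet{draisma}.

\begin{lemma}\label{lem:points}
Let $W$ be a space of polynomials in $d$ variables, of degree at most $s$ in each variable. Imposing $c_2$ general double points and $c_1$ general simple points leaves a space of dimension at most
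\[
 \max\big\{\dim W-(d+1)c_2-c_1,\ (s+1)^{d-1}\big\}.
\]
\end{lemma}
\begin{proof}
A general simple point lowers the dimension of any nonzero space by one. It suffices to show that a general double point lowers it by $d+1$ whenever $\dim W>(s+1)^{d-1}$.

The nonzero elements of $W$ have exactly $\dim W$ distinct lexicographic leading exponents. An affine hyperplane contains at most $(s+1)^{d-1}$ points of $\{0,\dots,s\}^d$. So $W$ contains monic polynomials $q_0,\dots,q_d$ whose leading exponents $e_0,\dots,e_d$ are affinely independent. Consider the determinant with rows $(q_j,x_1\partial_1q_j,\dots,x_d\partial_dq_j)$. Its coefficient at $x^{e_0+\dots+e_d}$ is the determinant with rows $(1,e_j)$, which is nonzero. At a general point, the value and the $d$ partial derivatives are therefore independent functionals on $W$.
\end{proof}

We prove the proposition by induction on $D\ge3$. Following the method of \citet{hh}, we move some lines into a hypersurface, restrict to it, and divide by its equation.

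\medskip\noindent{\bf Step 1: the hypersurface.} Let $S=\{\chi=0\}$ and $\kappa=\deg\chi$, where
\[
 \chi=x_3-x_1x_2\quad(D=3),\qquad\chi=x_D\quad(D\ge4).
\]
The variables $x_1,\dots,x_{D-1}$ are coordinates on $S$. Restrictions of elements of $\Pi_s$ have degree at most $s$ in each of them, and the kernel of restriction is $\chi\,\Pi_{s-\kappa}$. For $D=3$, call the lines $\{(t,c,ct):t\in\R\}$ \emph{admissible}. For $D\ge4$, call every line in $S$ admissible.

Impose $a'$ double and $b''$ simple general admissible lines on the restricted polynomials, and put $\tau=(D-1)a'+b''$. The resulting space has dimension at most
\begin{equation}\label{eq:trace}
 \Big(\frac{\kappa s^{D-1}}{(D-1)!}-s\tau\Big)_++O(s^{D-2}).
\end{equation}
For $D\ge4$, this is the induction hypothesis. For $D=3$, the restricted polynomials are divisible by a fixed polynomial in $x_2$ of degree $\tau$. The dimension is then at most $(s+1)(s+1-\tau)_+$, which also gives \eqref{eq:trace}.

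\medskip\noindent{\bf Step 2: the statement to be iterated.} Let $H(s;a,b,e)$ be the least dimension of a subspace of $\Pi_s$ cut out by $a$ double lines, $b$ simple lines, and $e$ further simple lines that are admissible. Put
\[
 w(s)=\frac{s^{D-1}}{D!},\qquad \Delta(s)=w(s)-w(s-\kappa)=\frac{\kappa(D-1)s^{D-2}}{D!}+O(s^{D-3}).
\]
We claim that $H(s;a,b,e)=O(s^{D-1})$ whenever
\begin{equation}\label{eq:state}
 Da+b+e\ge w(s)\quad\text{and}\quad e\le\Delta(s).
\end{equation}
Fix $s_0>2\kappa$ such that $2\Delta(s)\le w(s)$ and $\Delta(s)\le2\Delta(s-\kappa)$ for all $s\ge s_0$. For $s<s_0$, the dimension is bounded by a constant. Now let $s\ge s_0$.

Since $(D-1)a+b+e\ge w(s)/2\ge\Delta(s)$, we can choose $a'\le a$ and $b'\le b$ such that
\[
 \Delta(s)-D<\tau\le\Delta(s),\qquad\text{where }\tau=(D-1)a'+b'+e .
\]
Take $a'$ of the double lines, $b'$ of the simple lines, and the $e$ further lines to be general admissible lines. Call the remaining lines \emph{free}. Parametrize each free line by its $\kappa$ intersection points with $S$, together with a direction if $\kappa=1$. The lines obtained in this way include an open set of lines. General parameters therefore give both general free lines and general points of $S$. Let $V\subseteq\Pi_s$ be the space cut out by this configuration, so that $H(s;a,b,e)\le\dim V$.

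\medskip\noindent{\bf Step 3: the restriction of $V$ to $S$.} The admissible lines give the bound \eqref{eq:trace}. The free lines impose a further $\kappa(a-a')$ general double points and $\kappa(b-b')$ general simple points on $S$. Together these count for
\[
 \kappa\big(D(a-a')+b-b'\big)=\kappa(Da+b+e-\tau-a')\ge\kappa w(s)-O(s^{D-2})
\]
conditions. Moreover,
\[
 s\tau+\kappa w(s)=\frac{\kappa s^{D-1}}{(D-1)!}+O(s^{D-2}).
\]
By \Cref{lem:points} with $d=D-1$, the restriction of $V$ to $S$ has dimension $O(s^{D-2})$.

\medskip\noindent{\bf Step 4: the kernel of the restriction.} Suppose that $\chi q\in V$. On a free line, $\chi$ has only finitely many zeros, so $q$ satisfies the same condition there as $\chi q$. On an admissible double line, $0=\nabla(\chi q)=q\nabla\chi$, so $q$ vanishes there. Combining this with Step 3 gives
\begin{equation}\label{eq:rec}
 H(s;a,b,e)\le H(s-\kappa;\,a-a',\,b-b',\,a')+O(s^{D-2}).
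\end{equation}
The new parameters again satisfy \eqref{eq:state}, because
\[
 D(a-a')+(b-b')+a'=Da+b+e-\tau\ge w(s-\kappa),\qquad a'\le\frac{\Delta(s)}2\le\Delta(s-\kappa).
\]
Iterating \eqref{eq:rec} at most $s$ times proves the claim.

\medskip\noindent{\bf Step 5: conclusion.} With $e=0$, the claim is the proposition for $Da+b\ge w(s)$. If $Da+b<w(s)$, add $\lceil w(s)-Da-b\rceil$ simple lines. Each imposes at most $s+1$ conditions. Hence
\[
 H(s;a,b,0)\le(s+1)\big(w(s)-Da-b+1\big)+O(s^{D-1})=\frac{s^D}{D!}-s(Da+b)+O(s^{D-1}).
\]
This completes the induction on $D$. \qed

\section{Proof of \Cref{thm:largeD}}\label{app:largeD}
Put $e=N-1$, and write $\phi(x)=\phi(0)+A_1x+A_2(xx^\top)+O(\|x\|^3)$ with linear maps $A_1,A_2$. By assumption, $\|P_2(X)-P_2(Y)\|\le C\|\Phi(X)-\Phi(Y)\|$ on $\X_{\I,N}$.

\medskip\noindent{\bf Reduction to matrices.} Let $\mathcal Q$ be the set of matrices $UU^\top-VV^\top$ with $U,V\in\R^{D\times e}$. Fix $O\in\R^{e\times N}$ with orthonormal rows that are orthogonal to $(1,\dots,1)$. For $Q=UU^\top-VV^\top$, let $X$ and $Y$ consist of the columns of $UO$ and $VO$. Both multisets have sum zero, and their second moments differ by $Q$.

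For $z\in\R^D$, compare $tX+t^2z/N$ with $tY$. The first moments differ by $t^2z$, and the second moments by $t^2Q+O(t^4)$. The values of $\Phi$ differ by $t^2(A_1z+A_2Q)+O(t^3)$. So $A_1z+A_2Q=0$ forces $z=0$ and $Q=0$. In particular $A_1$ is injective. Taking the quotient by its image gives a linear map $B$ from symmetric matrices to $\R^{M-D}$ with $\mathcal Q\cap\ker B=\{0\}$.

\medskip\noindent{\bf A vector bundle.} Let $\gamma$ be the tautological bundle over the Grassmannian $G$ of $e$-planes in $\R^D$. Let $E$ be the image of $\gamma\otimes\R^D$ under $u\otimes v\mapsto uv^\top+vu^\top$. The kernel of this map is $\Lambda^2\gamma$, so $E$ is a bundle of rank $eD-\binom e2$. Every element of a fiber has the form
\[
 UV^\top+VU^\top=\tfrac12(U+V)(U+V)^\top-\tfrac12(U-V)(U-V)^\top\in\mathcal Q .
\]
Thus $B$ embeds $E$ in the trivial bundle of rank $M-D$. A complementary bundle $F$ has total Stiefel--Whitney class $w(F)=w(\Lambda^2\gamma)\,w(\gamma)^{-D}$.

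\begin{fact}[Schubert calculus modulo $2$; see \citealp{hiller}]
Let $\xi_1,\dots,\xi_e$ be the Stiefel--Whitney roots of $\gamma$ on its flag bundle. Then $\xi_i^D=0$. The Schur polynomials $s_\lambda(\xi_1,\dots,\xi_e)$ with $D-e\ge\lambda_1\ge\dots\ge\lambda_e\ge0$ form a basis of $H^*(G;\mathbb Z/2)$.
\end{fact}

Let $K=2^{k+1}\ge D$. Then $(1+\xi_i)^K=1$, so
\[
 w(F)=\prod_{i<j}(1+\xi_i+\xi_j)\prod_i(1+\xi_i)^{K-D}.
\]
Its component of degree $\binom e2+e(K-D)$ is $\prod_{i<j}(\xi_i+\xi_j)\prod_i\xi_i^{K-D}$. By the bialternant formula, this equals $s_\lambda$ with $\lambda_i=K-D+e-i$. Since $\lambda_1=2^k-1\le D-e$, the component is nonzero. Therefore $F$ has rank at least $\binom e2+e(K-D)$, and
\[
 M-D=\operatorname{rank}E+\operatorname{rank}F\ge eK=2(N-1)(D-N+1).
\]
This is the stated bound. \qed

\section{Supplementary Discussion}\label{app:discussion}
The encoder in Theorem 6 of \citet{tabaghi} has the entries $r_d(x)^n$ for $d\le D$ and $n\le N$. Here $r_d(x)=x_d+\mathrm i\,l(x)$, and the identifier $l$ used in their proof is linear. The following example is a standard switching configuration.

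\begin{example}
Let $D\ge3$, and let $x_0$ be an interior point of $\mathbb D$. For $j=1,2,3$, choose a short nonzero vector $v_j\in\ker l$ supported on the coordinates $\{1,2,3\}\setminus\{j\}$. Scale these vectors so that $v_1+v_2+v_3\ne0$. Put
\[
 X=x_0+\{\!\{0,\ v_1+v_2,\ v_1+v_3,\ v_2+v_3\}\!\},\qquad Y=x_0+\{\!\{v_1,\ v_2,\ v_3,\ v_1+v_2+v_3\}\!\}.
\]
The point $x_0$ lies in $X$ but not in $Y$. For each $d$ there is $j$ with $r_d(v_j)=0$. Adding or removing the summand $v_j$ is then a bijection from $X$ to $Y$ that preserves $r_d$. Hence $\Phi(X)=\Phi(Y)$. Common points extend the example to every $N\ge4$.
\end{example}

No decoder for this encoder can represent a continuous target that distinguishes $X$ from $Y$. The density argument fails because the inverse of $\Phi$ on identifiable multisets is not uniformly continuous, so it need not preserve Cauchy sequences.

\end{document}
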